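# Coresets for Lewis Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** To approximate online Lewis weights in small space, Chen, Li and Sun compress the past rows $A\in\mathbb R^{n\times d}$ to $\tilde O(d/\eta^2)$ sampled rows. For $p\le2$ and a fixed continuation $B$, this preserves the $\ell_p$ Lewis weights of the rows of $B$ within a factor $1\pm\eta$. We ask how many rows are needed if one compression must serve every continuation. For $p=2$, a spectral sparsifier with $O(d/\eta^2)$ rows suffices. For every $p\geq1$ we show that $\tilde O(d^{\max\{2,p/2\}}/\eta^2)$ rows suffice. Up to logarithmic factors, this is optimal in $d$ for every $p\ne2$, and jointly in $d$ and $\eta$ unless $p$ is an even integer. We also show that approximating online Lewis weights deterministically within a constant factor takes $\tilde\Theta(d^3)$ bits for $p\in[1,2)$, although $\tilde O(d^2)$ words suffice with randomization or when $p=2$.

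## 1 Introduction

Lewis weights measure the importance of the rows of a matrix in the $\ell_p$-norm. Sampling by them gives subspace embeddings with $\tilde O(d^{\max\{1,p/2\}}/\eta^2)$ rows [CP15, WY23]. Li [Li26] recently proved that this size is nearly optimal unless $p$ is an even integer.

When rows arrive one at a time, the *online Lewis weight* of a row is its Lewis weight among the rows seen so far [BDM+20]. The online active regression algorithm of Chen, Li and Sun [CLS22] buys labels according to these weights. To compute them without storing the input, they prove a compression lemma for $p\le2$: replacing $A$ by a sample of $\tilde O(d/\eta^2)$ rows preserves, with high probability, the weights of a fixed matrix $B$ appended to it [CLS22, Lemma 4.6]. Woodruff and Yasuda [WY23] instead maintain a recursively defined substitute for the weights. Their substitute is deterministic and suffices for sampling, but it is not guaranteed to approximate the weights above.

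In this paper we exchange the quantifiers in the compression lemma. A subspace embedding preserves the norms of all vectors at once. How many rows preserve the Lewis weights of all continuations at once? We call such a set of rows a *Lewis coreset*. This guarantee is the relevant one when the compression is deterministic or when later rows depend on it. We know of no earlier work on the question.

**Our Results.** The table lists numbers of rows, omitting $\eta^{-2}$ and logarithmic factors. Bold entries are new, and the last column is tight in $d$.

| | Subspace embedding | One fixed $B$ | Every $B$ |
|---|---|---|---|
| $1\le p<2$ | $d$ | $d$ [CLS22] | $\boldsymbol{d^2}$ |
| $p=2$ | $d$ | $d$ | $d$ [BSS12] |
| $2<p<4$ | $d^{p/2}$ | $\boldsymbol{d^{p/2}}$ | $\boldsymbol{d^2}$ |
| $p\ge4$ | $d^{p/2}$ | $\boldsymbol{d^{p/2}}$ | $\boldsymbol{d^{p/2}}$ |

The exponent of $d$ in the last column is thus discontinuous at $p=2$. For $p\ge4$, preserving all Lewis weights costs essentially no more than preserving the norm. This holds even though monotonicity and the contraction property of [CP15] both fail in that range.

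The gap also appears in the streaming model. For every $p\neq2$, a deterministic algorithm needs $\Omega(d^3)$ bits to approximate online Lewis weights within any constant factor. We match this up to logarithmic factors for $p\in[1,2)$. In that range, the randomized algorithm of [CLS22, Theorem 3.2] uses $\tilde O(d^2)$ words, as do streaming subspace embeddings [WWXZ26]. Our lower bounds concern two-sided approximation of the weights, so they do not restrict regression algorithms that need only overestimates.

## 2 Preliminaries

**Notation.** We fix $p\in[1,\infty)$, and all constants may depend on $p$. Put
$$\alpha=p/2-1,\qquad D=d^{\max\{1,\alpha\}},$$
so that $dD=d^{\max\{2,p/2\}}$. The matrix $A$ has at most $n$ nonzero rows $a_i\in\mathbb R^d$, where $n\ge d\ge2$, and $\eta,\delta\in(0,1/2]$.

We write $|v|$ for the Euclidean norm, $\|\cdot\|_2$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $A\circ B$ for vertical concatenation. The relation $x=e^{\pm\eta}y$ means $e^{-\eta}y\le x\le e^\eta y$. A *reweighted subset* of $A$ consists of the nonzero rows among $s_i^{1/p}a_i$, for some $s_i\ge0$.

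**Lewis weights.** Let $\varphi(v)=|v|^{p-2}vv^\top$, with $\varphi(0)=0$. For $R\in\mathbb R^{d\times d}$ define
$$\Phi_A(R)=\sum_i\varphi(Ra_i).$$
This is additive under concatenation. As a function of $R$ it is continuous and homogeneous of degree $p$.

If $A$ has rank $d$, there is an $R$ with $\Phi_A(R)=I$, unique up to an orthogonal factor on the left [Lew78, CP15]. We call it the *Lewis map* $R_A$. The Lewis weights are $w_i(A)=|R_Aa_i|^p$. They lie in $[0,1]$ and sum to $d$. If $A$ has smaller rank, we apply these definitions inside its row space and extend $R_A$ by zero.

The weight of the last row is denoted by $w_{\rm last}$. The online Lewis weight of $a_t$ is $w_{\rm last}(A^{(t)})$, where $A^{(t)}$ consists of the first $t$ rows.

**Definition 2.1.** A reweighted subset $A'$ of $A$ is an *$\eta$-Lewis coreset* if $w_{\rm last}(A'\circ B)=e^{\pm\eta}w_{\rm last}(A\circ B)$ for every nonempty matrix $B$ with $d$ columns.

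By permuting $B$, the same holds for each of its rows. The following lemma, proved in Appendix A, translates between weights and $\Phi$.

**Lemma 2.2.** There is a constant $c>0$ such that the following hold for every matrix $M$ with $d$ columns and every invertible $R$.

(a) Let $\Delta=\Phi_M(R)-I$ and $\epsilon\le c$. Suppose that $\|\Delta\|_F\le\epsilon$, or that $p<4$ and $\|\Delta\|_2\le\epsilon$. Then $M$ has rank $d$, and $|R_Mv|=e^{\pm O(\epsilon)}|Rv|$ for all $v$.

(b) For any $\epsilon>0$, if $M$ has rank $d$ and $|R_Mv|^p=e^{\pm\epsilon}|Rv|^p$ for all $v$, then $e^{-3\epsilon}I\preceq\Phi_M(R)\preceq e^{3\epsilon}I$.

(c) Let $\nu_M(y)=|R_My|^p$ if $y$ lies in the row space of $M$, and $\nu_M(y)=\infty$ otherwise. Then $w_{\rm last}(M\circ y)=\Theta(\min\{1,\nu_M(y)\})$, and $t^{-p}w_{\rm last}(M\circ ty)\to\nu_M(y)$ as $t\downarrow0$.

(d) If $\Phi_M(R)\preceq I$, then $\Phi_{M\circ B}(R)=I$ for some $B$ with $d$ rows, each of length at most $\|R^{-1}\|_2$.

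## 3 Algorithms and Main Results

### 3.1 Lewis Coresets

The construction is ordinary Lewis weight sampling with a larger oversampling parameter.

> **Algorithm 1: Compress$(A,\beta)$**
> 1. Choose probabilities with $\min\{\beta w_i(A),1\}\le p_i\le1$.
> 2. Independently set $s_i=1/p_i$ with probability $p_i$, and $s_i=0$ otherwise.
> 3. Return the reweighted subset $A'$ with weights $s_i$.

**Theorem 3.1.** Let $\beta\ge C\eta^{-2}D\log^5(n/\delta)$ for a large constant $C$. With probability at least $1-\delta$, Algorithm 1 returns an $\eta$-Lewis coreset. Moreover, every matrix has an $\eta$-Lewis coreset with
$$O\big(\eta^{-2}d^{\max\{2,p/2\}}\log^5(d/\eta)\big)$$
rows.

**Theorem 3.2.** Let $p\ne2$. There are constants $\eta_0,C>0$ with the following properties.

(a) Suppose that $p$ is not an even integer, $\eta\le\eta_0$ and $d\ge C\log(1/\eta)$. Then for some $A$, every $\eta$-Lewis coreset has $\Omega\big(\eta^{-2}d^{\max\{2,p/2\}}/\log^C(1/\eta)\big)$ rows.

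(b) Suppose that $p\ge4$. Then for some $A$, every $\eta_0$-Lewis coreset has $\Omega(d^{p/2})$ rows.

For comparison, we extend the compression lemma for a fixed continuation to $2<p<4$. For $p\geq4$, the corresponding entry of the table follows from Theorem 3.1.

**Proposition 3.3.** Let $2<p<4$, let $\beta\ge C\eta^{-2}d^{\alpha}\log(d/\delta)$, and fix $B$. With probability at least $1-\delta$, the weights of each row of $B$ in $A'\circ B$ and in $A\circ B$ agree within a factor $e^{\pm\eta}$.

### 3.2 Online Lewis Weights

Now the rows arrive in a stream of length at most $n$ and have integer entries bounded by $\operatorname{poly}(n)$. Space is the number of bits retained between arrivals.

> **Algorithm 2: Approximating online Lewis weights.** On receiving $a_t$:
> 1. Output $w_{\rm last}(M\circ a_t)$, where $M$ is the concatenation of the stored blocks.
> 2. Store $a_t$ as a block of level $0$.
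> 3. While two blocks $M_1,M_2$ have the same level $j$, replace them by the block Compress$(M_1\circ M_2,\beta)$ of level $j+1$.

This is the merge-and-reduce scheme also used in [BDM+20, CLS22].

**Theorem 3.4.**

(a) Let $p\in[1,2)$. With suitable parameters, Algorithm 2 runs in polynomial time, uses $\eta^{-2}d^3\operatorname{polylog}(n/\delta)$ bits, and approximates all online Lewis weights within $e^{\pm\eta}$, with probability at least $1-\delta$. This holds even if each row is chosen after seeing the memory. If running time is unrestricted, the algorithm can be made deterministic with $\eta^{-2}d^3\operatorname{polylog}(n)$ bits.

(b) Let $p\ne2$ and $K\ge1$. A deterministic algorithm that approximates all online Lewis weights within a factor $K$ needs $\Omega_K(d^3)$ bits, even for $n=O(d^2)$.

## 4 Proofs of the Main Results

By Lemma 2.2(d), a continuation can make any invertible $R$ the Lewis map, up to scaling. We must therefore control
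$$\Delta(R)=\Phi_{A'}(R)-\Phi_A(R)$$
for all $R$. Define $\Psi_A(R)=\Phi_A(R)+d^{-1}\operatorname{tr}(\Phi_A(R))I$.

**Lemma 4.1 (Main lemma).** With $\beta$ as in Theorem 3.1, the following holds with probability at least $1-\delta$ for all $R$ simultaneously.

(i) If $p\le2$, then $-\eta\Psi_A(R)\preceq\Delta(R)\preceq\eta\Psi_A(R)$.

(ii) If $p>2$, then $\|\Delta(R)\|_F\le\eta\|\Phi_A(R)\|_2$.

The form of (i) allows blocks to be merged without loss. The Frobenius norm in (ii) is what Lemma 2.2(a) requires when $p\ge4$.

We first normalize. If $A$ has rank less than $d$, append $d-\operatorname{rank}A$ rows completing its span. They have weight $1$ and leave the other weights unchanged. Any $R$ can be altered to vanish on them without changing its action on the original rows. So we may assume that $A$ has rank $d$.

After a change of coordinates, $R_A=I$. Thus
$$a_i=w_i^{1/p}u_i,\qquad |u_i|=1,\qquad\sum_iw_iu_iu_i^\top=I.\tag{1}$$
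By polar decomposition, it suffices to consider $R=Q^{1/2}$ with $Q\succeq0$. For symmetric matrices $Q$ and $X$, we write $q_i=u_i^\top Qu_i$ and $x_i=u_i^\top Xu_i$.

### 4.1 Covering Quadratic Forms

We derive covering numbers from mistake bounds, an idea used by Zhang [Zha02]. Part (a) below uses the perceptron update. Part (b) uses the log-determinant update of metric learning [DKJSD07]. For $X,S\succ0$ let
$$\operatorname{Div}(X,S)=\operatorname{tr}(SX)-\ln\det(SX)-d\ \ge0.$$

**Lemma 4.2.**

(a) The symmetric matrices with $\|X\|_F\le F$ can be partitioned into at most $(2n+1)^{4F^2/t^2}$ parts, on each of which every $x_i$ varies by at most $t$.

(b) Fix $S\succ0$ and $\tau\in(0,1]$. The set $\{X\succ0:\operatorname{Div}(X,S)\le K\}$ can be partitioned into at most $(2n+1)^{64K/\tau^2}$ parts, on each of which every $\ln x_i$ varies by at most $\tau$.

*Proof.* (a) Start with $Y=0$. While some $i$ has $|x_i-u_i^\top Yu_i|>t/2$, take the least such $i$ and add $\pm(t/2)u_iu_i^\top$ to $Y$, with the sign of the difference. Each step reduces $\|X-Y\|_F^2$ by at least $t^2/4$. Group the matrices $X$ by their sequences of indices and signs. These sequences determine the final $Y$.

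(b) Write $b_i=u_i^\top S^{-1}u_i$. While some $i$ has $|x_i/b_i-1|>\tau/4$, take the least such $i$ and add $\theta u_iu_i^\top/b_i$ to $S$, where $\theta=-(\tau/8)\operatorname{sign}(x_i-b_i)$. The matrix $S$ remains positive definite, and $\operatorname{Div}(X,S)$ changes by
$$\theta x_i/b_i-\ln(1+\theta)\le\theta(x_i/b_i-1)+\theta^2\le-\tau^2/64.$$
Group the matrices as in (a). Within a part the final $S$ is the same, and $x_i/b_i\in[1-\tau/4,1+\tau/4]$. ∎

The next lemma is a matrix version of the entropy estimates for subspaces of $L_p$ in [BLM89]. Refining a cover one scale at a time also appears in [SZ01, JLLS24].

**Lemma 4.3.** Let $\rho\in[1/2,1]$, let $T,t>0$, and put $K=T/t^2$. The set $\{X\succeq0:\sum_iw_ix_i^\rho\le T\}$ can be partitioned into $\exp(O(K\log n\log(2+K)))$ parts, on each of which every $x_i^{\rho/2}$ varies by at most $3t$.

*Proof.* By scaling, take $t=1$ and $T=K$. By (1) and Jensen's inequality,
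$$x_i^\rho\le\operatorname{tr}X^\rho=\sum_jw_ju_j^\top X^\rho u_j\le K.$$
One part therefore suffices if $K\le1$. Otherwise, let $\lambda$ run down the powers of two, from the least one that is at least $K^{1/\rho}$ to $1$. At stage $\lambda$ we refine the partition so that every $\ln(x_i+\lambda)$ varies by at most $\lambda^{-\rho/2}$ on each part.

Fix a part at the start of stage $\lambda$. On it, $x_i+2\lambda$ varies by a factor of at most $e$. This follows from the previous stage, or from $x_i\le\lambda$ at the first stage. Let $y_i$ be the infimum of $x_i+\lambda$ on the part, so that $\lambda\le y_i\le x_i+\lambda\le6y_i$. Put
$$S=\sum_i\frac{w_i}{y_i}u_iu_i^\top.$$
Let $(v_j)$ be an orthonormal eigenbasis of $S$. The $j$-th eigenvalue is a convex combination of the numbers $1/y_i$, with coefficients $w_i\langle u_i,v_j\rangle^2$. Concavity of the logarithm then gives the Ball–Barthe inequality $\ln\det S\ge-\sum_iw_i\ln y_i$.

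We also have $\ln\det(X+\lambda I)\ge d\ln\lambda$, and $z-1\le3\ln z$ for $z\in[1,6]$. Hence
$$\begin{aligned}\operatorname{Div}(X+\lambda I,S)&\le\sum_iw_i\Big(\frac{x_i+\lambda}{y_i}-1+\ln\frac{y_i}\lambda\Big)\\&\le3\sum_iw_i\ln\Big(1+\frac{x_i}\lambda\Big)\le\frac{6K}{\lambda^\rho},\end{aligned}$$
where the last step uses $\ln(1+z)\le z^\rho/\rho$. Lemma 4.2(b), with $\tau=\lambda^{-\rho/2}$, splits the part into at most $(2n+1)^{384K}$ parts with the required property. There are $O(\log(2+K))$ stages.

Finally, let $x\ge x'$ be two values of $x_i$ on one part of the final partition. If $x<1$, the claim is immediate. Otherwise, use the stage with $\lambda\le x<2\lambda$. It gives $x-x'\le3\lambda^{1-\rho/2}$, so
$$x^{\rho/2}-x'^{\rho/2}\le x^{\rho/2-1}(x-x')\le3.\qquad∎$$

### 4.2 Entropy of the Test Functions

Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $Q$, and let $\Pi_j$ be the projection onto its top $j$ eigenvectors. For $p>2$ put $\mu_j=(d/j)^{1-2/p}$. The next lemma takes the place of monotonicity.

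**Lemma 4.4.** If $p>2$ and $\Phi_A(Q^{1/2})\preceq I$, then $\lambda_j\le\mu_j$ for all $j$.

*Proof.* We have $q_i\ge u_i^\top Q\Pi_ju_i\ge\lambda_j|\Pi_ju_i|^2$ and $\sum_iw_i|\Pi_ju_i|^2=j$. By Jensen's inequality,
$$j\ge\operatorname{tr}\big(\Pi_j\Phi_A(Q^{1/2})\big)\ge\lambda_j^{p/2}\sum_iw_i|\Pi_ju_i|^p\ge\lambda_j^{p/2}\,d\,(j/d)^{p/2}.\qquad∎$$

For $r\in\{1,\dots,d\}$, let $\mathcal K_r$ consist of the pairs $(Q,P)$ with $Q\succeq0$ and $0\preceq P\preceq I$ that satisfy:

- if $p\le2$: $\operatorname{tr}\Phi_A(Q^{1/2})\le d$ and $\operatorname{tr}(P\Phi_A(Q^{1/2}))\le r$;
- if $p>2$: $\Phi_A(Q^{1/2})\preceq I$, $\operatorname{tr}P\le r$ and $P\succeq\Pi_r/2$.

To each pair associate $X=Q^{1/2}PQ^{1/2}\preceq Q$ and the vector $g$ with $g_i=q_i^{\alpha/2}\sqrt{x_i}$, where $g_i=0$ if $q_i=0$. Let $G_r$ be the set of these vectors. It contains $0$, and
$$\sum_iw_ig_i^2=\operatorname{tr}(P\Phi_A(Q^{1/2}))\le r,\qquad\operatorname{tr}(P\Delta(Q^{1/2}))=\sum_i(s_i-1)w_ig_i^2.\tag{2}$$

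**Lemma 4.5.** Every $g\in G_r$ has $\|g\|_\infty\le\sqrt D$. For $t\ge n^{-1/2}$, the covering numbers of $G_r$ satisfy
$$\log N(G_r,\|\cdot\|_\infty,t)=O(Dt^{-2}\log^2n).$$

*Proof.* Up to rescaling $t$, it suffices to find a partition of this size on whose parts each $g_i$ varies by $O(t)$.

*The case $p\le2$.* Here $D=d$ and $\sum_iw_ix_i^{p/2}\le\sum_iw_iq_i^{p/2}\le d$. The first display in the proof of Lemma 4.3 gives $g_i^2\le q_i^{p/2}\le d$.

Apply that lemma with $\rho=p/2$ to both $Q$ and $X$. We have $g_i=f(q_i^{p/4},x_i^{p/4})$, where $f(a,b)=a^{1-2/p}b^{2/p}$. On the convex cone $0\le b\le a$, both partial derivatives of $f$ are at most $2$ in absolute value. So $g_i$ varies by $O(t)$ on each part.

*The case $p>2$.* Lemma 4.4 gives $g_i^2\le\mu_1^{p/2}\le D$, and also
$$\operatorname{tr}Q=O(d),\qquad\operatorname{tr}X\le\sum_{j\le r}\mu_j=O(r\mu_r),$$
$$\|X\|_F^2\le\|Q\|_F^2\le(1+\ln d)\max\{d,\mu_1^2\}.$$
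Let $\zeta=\min\{1,\mu_1^{1-p/4}\}$. Checking $p\le4$ and $p\ge4$ separately, we find
$$r\mu_r^{p/2}\le D,\qquad\frac{\max\{d,\mu_1^2\}}{\zeta^2}=D,\qquad\zeta q^{p/4-1}\le1\ \text{ for }1\le q\le\mu_1.\tag{3}$$

Take the common refinement of four partitions: two from Lemma 4.3 with $\rho=1$, and two from Lemma 4.2(a). By the bounds above, they can be chosen within the required size so that the following holds. Any two values $(q,x)$ and $(q',x')$ of $(q_i,x_i)$ on one part satisfy
$$|\sqrt q-\sqrt{q'}|\le t,\qquad|\sqrt x-\sqrt{x'}|\le t\mu_r^{-\alpha/2},\qquad|q-q'|\le\zeta t,\qquad|x-x'|\le\zeta t.$$
Assume $q\ge q'$. Since $x'\le q'$,
$$\big|q^{\alpha/2}\sqrt x-q'^{\alpha/2}\sqrt{x'}\big|\le q^{\alpha/2}|\sqrt x-\sqrt{x'}|+\big(q^{p/4}-q'^{p/4}\big).$$

Consider the second term. If $q\le1$, it is at most $(p/2)(\sqrt q-\sqrt{q'})=O(t)$. If $q>1$, it is $O(q^{p/4-1}(q-q'))$, which is $O(t)$ by (3).

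The first term is $O(t)$ if $q\le2\mu_r$. Suppose that $q>2\mu_r$. The condition $P\succeq\Pi_r/2$ gives $X\succeq(Q-\mu_rI)/2$, so $x\ge q/4$. The first term is then at most
$$q^{\alpha/2}|x-x'|/\sqrt x\le2\zeta tq^{p/4-1}\le2t.\qquad∎$$

### 4.3 Proof of the Main Lemma

We use Rudelson's chaining argument [Rud99]. Fix $r$. Rows with $p_i=1$ contribute no error, so the sums below run over rows with $p_i<1$. Let $\xi_i$ indicate that row $i$ is sampled, and put $h_i=g_i\sqrt{w_i/p_i}$, noting that $w_i/p_i\le1/\beta$. Define
$$Z=\sup_{g\in G_r}\Big|\sum_i(\xi_i-p_i)h_i^2\Big|,\qquad V=\sup_{g\in G_r}\sum_i\xi_ih_i^2\le r+Z.$$
Let $Y_g=\sum_i\sigma_i\xi_ih_i^2$, where the $\sigma_i$ are independent random signs. Symmetrization gives $\|Z\|_{L^\ell}\le2\|\sup_g|Y_g|\|_{L^\ell}$ for $\ell\geq1$.

Condition on $\xi$. The coefficient vector of $Y_g-Y_{g'}$ has length at most $2\sqrt{V/\beta}\,\|g-g'\|_\infty$. In particular, passing to an $n^{-1/2}$-net of $G_r$ that contains $0$ changes the supremum by at most $2\sqrt{V/\beta}$. Apply Dudley's tail inequality [Ver18, Theorem 8.1.6] on the net. By Lemma 4.5, the conditional $L^\ell$-norm of $\sup_g|Y_g|$ is at most
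$$O(\sqrt{V/\beta})\Big(1+\int_{n^{-1/2}}^{\sqrt D}\frac{\sqrt D\log n}{t}\,dt+\sqrt{\ell D}\Big).$$
Averaging over $\xi$ gives
$$\|Z\|_{L^\ell}\le\epsilon\sqrt{r+\|Z\|_{L^\ell}},\qquad\text{where }\ \epsilon^2=O\big(D(\log^4n+\ell)/\beta\big).$$
If $\epsilon\le1$, it follows that $\|Z\|_{L^\ell}\le2\epsilon\sqrt r$.

Take $\ell=\ln(d/\delta)$ and $\eta_1=\eta/(5\sqrt{1+\ln d})$. By (2), Markov's inequality and a union bound, with probability at least $1-\delta$,
$$|\operatorname{tr}(P\Delta(Q^{1/2}))|\le\eta_1\sqrt r\qquad\text{for all }r\text{ and all }(Q,P)\in\mathcal K_r.\tag{4}$$

Assume (4), and let $R=Q^{1/2}\neq0$.

For (i), scale $R$ so that $\operatorname{tr}\Phi_A(R)=d$. Given a unit vector $v$, let $a=v^\top\Phi_A(R)v$. Apply (4) with $P=vv^\top$ and $r=\max\{1,\lceil a\rceil\}$. This gives $|v^\top\Delta(R)v|\le\eta(a+1)=\eta\,v^\top\Psi_A(R)v$.

For (ii), scale $R$ so that $\|\Phi_A(R)\|_2=1$. Let $P$ be any projection of rank $r$. Both $(Q,\Pi_r)$ and $(Q,(P+\Pi_r)/2)$ belong to $\mathcal K_r$, so $|\operatorname{tr}(P\Delta(R))|\le3\eta_1\sqrt r$. The $r$-th largest eigenvalues of $\Delta(R)$ and of $-\Delta(R)$ are therefore at most $3\eta_1/\sqrt r$. Summing over $r$ gives $\|\Delta(R)\|_F^2\le18\eta_1^2(1+\ln d)\le\eta^2$. ∎

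### 4.4 Proofs of the Upper Bounds

*Proof of Theorem 3.1.* Assume the conclusion of Lemma 4.1, with $\eta$ divided by a large constant. Given $B$, let $R=R_{A\circ B}$. Then $\Phi_A(R)\preceq I$ and $\Psi_A(R)\preceq2I$. On the row space of $A\circ B$ we have $\Phi_{A'\circ B}(R)=I+\Delta(R)$. Lemma 2.2(a), applied in that space, gives $|R_{A'\circ B}v|^p=e^{\pm\eta}|Rv|^p$. Taking $v$ to be the last row of $B$ proves the first claim.

For the second claim, take $\delta=1/4$ and $p_i=\min\{\beta w_i,1\}$, and apply Markov's inequality to the sample size. It follows that a matrix with $n\ge d$ rows has an $\eta(n)$-Lewis coreset with at most $n/2$ rows, where
$$\eta(n)=C'(dD\log^5n/n)^{1/2},$$
provided $\eta(n)\le1/2$. Repeat this reduction while $n\geq d$ and $\eta(n)\le\eta/5$.

The errors of successive reductions add. For large $C'$ they grow by a factor of at least $5/4$ each time, so their sum is at most $\eta$. The stopping condition gives the stated size. ∎

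*Proof of Proposition 3.3.* Let $R=R_{A\circ B}$. By (1) and Lemma 4.4, $|Ra_i|^p\le\mu_1^{p/2}w_i=d^\alpha w_i$. The matrices $(s_i-1)\varphi(Ra_i)$ are independent and centered. They have norm at most $d^\alpha/\beta$, and their total variance is at most $(d^\alpha/\beta)\Phi_A(R)\preceq(d^\alpha/\beta)I$. By the matrix Bernstein inequality [Ver18, Theorem 5.4.1], $\|\Delta(R)\|_2$ is at most a small constant times $\eta$ with probability at least $1-\delta$. Now apply Lemma 2.2(a). ∎

*Proof of Theorem 3.4(a).* Choose $\beta$ as in Lemma 4.1, with accuracy $\eta'=c'\eta/\log n$ for a small constant $c'$ and failure probability $\delta/(2n)$. Take each $p_i$ to be a power of two that is at least $\min\{1,\max\{\beta w_i,1/n\}\}$ and within a constant factor of it. These probabilities, and the outputs to sufficient precision, can be computed in polynomial time [CP15].

There are fewer than $n$ compressions, and each uses fresh randomness after its input is determined. Hence, with probability at least $1-\delta$, all of them satisfy Lemma 4.1(i) and, by a Chernoff bound, return $O(\beta d)$ rows. This remains true for adaptively chosen rows. We store each retained row as an original row together with the exponent of its weight. There are $O(\log n)$ blocks, which gives the space bound.

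Lemma 4.1(i) implies $|\operatorname{tr}\Delta(R)|\le2\eta'\operatorname{tr}\Phi_A(R)$. Hence each compression satisfies
$$(1-3\eta')\Psi_A(R)\preceq\Psi_{A'}(R)\preceq(1+3\eta')\Psi_A(R)\qquad\text{for all }R.$$
Such relations are preserved by concatenation, and their factors multiply over the at most $\log_2n$ levels.

At time $t$, let $R=R_{A^{(t)}}$. Then $E=\Psi_M(R)-\Psi_{A^{(t-1)}}(R)$ has operator norm $O(\eta'\log n)$. The same bound holds for
$$\Phi_M(R)-\Phi_{A^{(t-1)}}(R)=E-\frac{\operatorname{tr}E}{2d}I.$$
Lemma 2.2(a) now shows that the output is correct.

For the deterministic version, take $\delta=1/2$. In each compression, choose the first outcome that has $O(\beta d)$ rows and satisfies Lemma 4.1(i). ∎

## 5 Optimal Dependence on $d$ and $\eta$

A complete bipartite graph shows where $d^2$ comes from. Take the rows $e_i+f_j$, and let $R$ fix $e_i$ and multiply each $f_j$ by a number $y_j$. The diagonal entry of $\Phi_A(R)$ at $e_i$ is $\sum_j(1+y_j^2)^\alpha$. For $p=2$ this is just the degree of $i$. For $p\ne2$, varying $y$ counts the neighbors of $i$ in an arbitrary set. As in the folklore lower bound for directed cut sparsifiers, no sparse subgraph preserves all these counts. Both proofs below build on this example.

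### 5.1 Number of Rows

**Lemma 5.1.** If $A'$ is an $\eta$-Lewis coreset of $A$, then $\|\Delta(R)\|_2\le(e^{3\eta}-1)\|\Phi_A(R)\|_2$ for all $R$.

*Proof.* By continuity and homogeneity, assume that $R$ is invertible and $\|\Phi_A(R)\|_2=1$. Lemma 2.2(d) gives $B$ with $\Phi_{A\circ B}(R)=I$. Apply Definition 2.1 to $B\circ ty$ and let $t\downarrow0$. By Lemma 2.2(c), $A'\circ B$ has rank $d$ and $|R_{A'\circ B}y|^p=e^{\pm\eta}|Ry|^p$ for all $y$. Since $\Phi_{A'\circ B}(R)=I+\Delta(R)$, Lemma 2.2(b) completes the proof. ∎

*Proof of Theorem 3.2 for $p\ge4$.* For $R=e_1x^\top$ we have $\Phi_A(R)=\|Ax\|_p^p\,e_1e_1^\top$. By Lemma 5.1, an $\eta$-Lewis coreset is therefore an $O(\eta)$-subspace embedding.

Part (a) now follows from [Li26, Theorem 1.2], which states the following. If $p\notin2\mathbb Z$, $\epsilon$ is small enough and $d\ge C\log(1/\epsilon)$, then for some $A$ every $(1\pm\epsilon)$ subspace embedding has $\Omega(d^{\max\{1,p/2\}}/(\epsilon^2\log^C(1/\epsilon)))$ rows.

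Part (b) follows from the classical bound for Euclidean subspaces of $\ell_p$. Let $A$ consist of all sign vectors, scaled by $2^{-d/p}$. By Khintchine's inequality, any constant-factor embedding $A'$ has $\|A'x\|_p=\Theta(|x|)$. Its rows therefore have length $O(1)$. Averaging $\|A'x\|_p^p$ over a Gaussian $x$ shows that there are $\Omega(d^{p/2})$ of them. ∎

For $p<4$, we replace each edge of the bipartite graph by a Boolean cube. Cubes were used for subspace sketches in [LWW21]. We analyze the resulting kernel by the Gaussian mixture representation used for multiquadrics [Mic86].

**Lemma 5.2.** Let $p\in[1,4)\setminus\{2\}$, $\ell\ge1$ and $\epsilon:\{0,1\}^\ell\to\mathbb R$. Write $\bar z=(1,z)$ and $\mathcal Y=\{y\in\mathbb R^{\ell+1}:|\langle y,\bar z\rangle|\le\ell\text{ for all }z\}$. Then
$$F(y)=\sum_z\epsilon(z)\big(1+\langle y,\bar z\rangle^2\big)^\alpha$$
satisfies $\max_{\mathcal Y}F-\min_{\mathcal Y}F=\Omega(\|\epsilon\|_2/\ell^3)$.

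*Proof.* Let $\omega=\max_{\mathcal Y}F-\min_{\mathcal Y}F$ and $\sigma=\sum_z\epsilon(z)$. We have $F(0)=\sigma$ and $F(e_1)=2^\alpha\sigma$. Since $\alpha\ne0$, both $|\sigma|$ and $\max_{\mathcal Y}|F|$ are $O(\omega)$.

By Parseval's identity, there is a set $S$ such that $t(z)=\sum_{k\in S}z_k$ satisfies $|\sum_z(-1)^{t(z)}\epsilon(z)|\ge\|\epsilon\|_2$. For $0\le t\le\ell$ put
$$b_t=\sum_{z:\,t(z)=t}\epsilon(z)-\sigma\mathbf 1_{\{t=0\}}.$$
Then $\sum_tb_t=0$ and $\|\epsilon\|_2\le\|b\|_1+|\sigma|$. Evaluating $F$ at the points $(-u,\mathbf 1_S)\in\mathcal Y$, for $u=0,\dots,\ell$, gives
$$\Big|\sum_{t,u}b_tb_u(1+(t-u)^2)^\alpha\Big|=O(\ell^2\omega\|b\|_1).\tag{5}$$

For $\alpha<1$, $\alpha\ne0$ and $v>0$, we have
$$v^\alpha-1=\frac1{\Gamma(-\alpha)}\int_0^\infty(e^{-sv}-e^{-s})s^{-\alpha-1}\,ds.$$
Since $\sum_tb_t=0$, the sum in (5) equals
$$\frac1{\Gamma(-\alpha)}\int_0^\infty\Big(\sum_{t,u}b_tb_ue^{-s(t-u)^2}\Big)e^{-s}s^{-\alpha-1}\,ds.$$
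The inner sum is nonnegative because the Gaussian kernel is positive definite. For $s\ge2$ it is at least $\|b\|_2^2/2$, by diagonal dominance. So the left side of (5) is $\Omega(\|b\|_2^2)=\Omega(\|b\|_1^2/\ell)$. Hence $\|b\|_1=O(\ell^3\omega)$, and the lemma follows. ∎

*Proof of Theorem 3.2 for $p<4$.* Let $\ell$ be the largest integer with $2^\ell\ell^{14}\le c'/\eta^2$, for a small constant $c'$. Put $N=2^\ell$ and $m=\lfloor d/(\ell+2)\rfloor$. We use $m$ coordinates $e_1,\dots,e_m$ and $m$ further blocks of $\ell+1$ coordinates each. For all $i,j\le m$ and $z\in\{0,1\}^\ell$, the matrix $A$ has the row $e_i+\bar z$, with $\bar z$ placed in block $j$.

Suppose that an $\eta$-Lewis coreset, with weights $s_{ijz}$, keeps at most $m^2N/4$ rows. Some $i$ then retains at most $mN/4$ rows. Fix this $i$. For at least $m/2$ values of $j$, the function $\epsilon_j(z)=s_{ijz}-1$ equals $-1$ on at least half of the cube.

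Let $F_j$ be the function of Lemma 5.2 for $\epsilon_j$. Choose $y_1,\dots,y_m\in\mathcal Y$ to be either all maximizers or all minimizers of the $F_j$. One of the two choices gives
$$\Big|\sum_jF_j(y_j)\Big|=\Omega(m\sqrt N/\ell^3).$$

Let $f_j$ be a unit vector in block $j$. Let $R$ fix $e_i$, send each $v$ in block $j$ to $\langle y_j,v\rangle f_j$, and vanish on all other coordinates. Then $e_i^\top\Delta(R)e_i=\sum_jF_j(y_j)$.

Each summand of $\Phi_A(R)$ is at most $4\ell^4$ times the projection onto $\operatorname{span}(e_i,f_j)$ or onto $\operatorname{span}(f_j)$. Each of $e_i,f_1,\dots,f_m$ occurs in $mN$ of these projections, so $\|\Phi_A(R)\|_2\le4\ell^4mN$. Lemma 5.1 now gives $\eta=\Omega(\ell^{-7}N^{-1/2})$, which is a contradiction for small $c'$.

Every $\eta$-Lewis coreset therefore has more than $m^2N/4=\Omega(d^2/(\eta^2\log^{16}(1/\eta)))$ rows. ∎

### 5.2 Number of Bits

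*Proof of Theorem 3.4(b).* Let $L$ be a large constant depending on $p$ and $K$, and let $d$ be large in terms of $L$. Put $m=\lfloor d/2\rfloor$, $h=\lfloor m/(4L)\rfloor$ and $k=\lfloor h/L^2\rfloor$.

*The prefixes.* For $Z\in\{\pm1\}^{h\times m}$, let $\Pi_Z$ be the projection onto its row space. We claim that there is a family $\mathcal Z$ of $\exp(\Omega_L(m^2))$ such matrices with two properties:

- every $Z\in\mathcal Z$ has $\|Z\|_2=O(\sqrt m)$;
- for distinct $Z,Z'\in\mathcal Z$, all but at most $h/L$ rows $z$ of $Z'$ satisfy $|\Pi_Zz|^2\le m/L$.

Indeed, fix $Z$. By the Hanson–Wright inequality, a random sign vector violates the last bound with probability at most $2e^{-\Omega(m/L)}$. A random pair therefore fails the second property with probability at most $2^h(2e^{-\Omega(m/L)})^{h/L}=\exp(-\Omega_L(m^2))$. Draw the family at random and take a union bound over pairs. Then discard the matrices of large norm, whose expected fraction is $o(1)$.

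Each tuple $(Z_1,\dots,Z_k)\in\mathcal Z^k$ defines a prefix with rows $(e_i,z)\in\mathbb R^{d-m}\oplus\mathbb R^m$, where $i\le k$ and $z$ runs over the rows of $Z_i$. There are $\exp(\Omega_L(d^3))$ prefixes. It suffices to show that they lead to distinct memory states.

*Distinct prefixes have different $\Phi$.* Let $A$ and $A'$ be prefixes with $Z_i\ne Z_i'$. If $p>2$, put $\Pi=\Pi_{Z_i}$ and $\psi=(L+2)^\alpha$. If $p<2$, put $\Pi=I-\Pi_{Z_i}$ and $\psi=2^\alpha$. Define $R\succ0$ by
$$R^2=\Lambda\oplus\frac{I+L\Pi}m,$$
where $\Lambda$ is diagonal, with $\Lambda_{ii}=1$ and all other diagonal entries $1/L$.

Every row $a$ has $1\le|Ra|^2\le L+2$, and so $|Ra|^{p-2}\le2\psi$. The rows coming from $Z_i$ have $|Ra|^{p-2}=\psi$. Hence $\|\Phi_A(R)\|_2\ge h\psi$.

In contrast, all but $h/L$ of the rows coming from $Z_i'$ have $|Ra|^{p-2}\le(3/L)^{|\alpha|}\psi$. The first diagonal block of $\Phi_{A'}(R)$ is therefore a diagonal matrix with entries at most $h\psi((3/L)^{|\alpha|}+2/L)$. The second diagonal block has norm at most
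$$2\psi\cdot\frac{L+1}m\sum_{j\le k}\|Z'_j\|_2^2=O(h\psi/L).$$
The norm of a positive semidefinite matrix is at most the sum of the norms of its two diagonal blocks. Thus
$$\|\Phi_{A'}(R)\|_2\le O(L^{-|\alpha|}+L^{-1})\,\|\Phi_A(R)\|_2.\tag{6}$$

*Equal states force similar $\Phi$.* Suppose that $A$ and $A'$ lead to the same state. We use continuations on the grid $\gamma\mathbb Z^d$, where $\gamma=d^{-C}$ for a large integer $C$. Multiplying all streams by $1/\gamma$ makes their entries polynomially bounded integers and changes no weight.

Scale $R$ so that $\|\Phi_{A'}(R)\|_2=1$. Both $R$ and $R^{-1}$ have norm at most $\operatorname{poly}(d)$. Take the matrix given by Lemma 2.2(d) for $A'$, and round it to a matrix $B$ on the grid. Since $\varphi$ is locally Lipschitz, $\|\Phi_{A'\circ B}(R)-I\|_F\le c$. By Lemma 2.2(a), $\nu_{A'\circ B}(y)=\Theta(|Ry|^p)$ for all $y$.

The algorithm gives the same final output on $A\circ B\circ y$ and on $A'\circ B\circ y$. By Lemma 2.2(c),
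$$\nu_{A\circ B}(y)=\Theta_K(|Ry|^p)\qquad\text{for all grid points }y\text{ with }|Ry|\le1/d.$$
Taking $y=\gamma e_j$ for each $j$ shows that $A\circ B$ has rank $d$. It also shows that $\|R_{A\circ B}\|_2\le\operatorname{poly}(d)$, with a polynomial independent of $C$.

We can therefore round any $v$ with $|Rv|=1/(2d)$ to the grid and conclude that $|R_{A\circ B}v|=\Theta_K(|Rv|)$. By homogeneity, this holds for all $v$. Lemma 2.2(b) now gives
$$\|\Phi_A(R)\|_2\le\|\Phi_{A\circ B}(R)\|_2=O_K(1),$$
with a constant independent of $L$. This contradicts (6) for large $L$. The streams used have length $kh+d+1=O(d^2)$. ∎

## 6 Conclusion

Preserving the Lewis weights of all future rows takes $\tilde\Theta(d^{\max\{2,p/2\}}/\eta^2)$ rows when $p$ is not an even integer, and the exponent of $d$ is the same for even $p\ge4$. For $p\in[1,2)$, approximating online Lewis weights deterministically takes $\tilde\Theta(d^3)$ bits. We have not determined the dependence on $\eta$ for even $p\ge4$, or the exact deterministic space complexity for $p>2$.

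## Appendix A. Stability of Lewis Weights

We prove Lemma 2.2. The case $p<4$ of (a) is the contraction argument of [CP15]. The other case uses convexity along matrix exponentials, as in the theory of M-estimators of scatter [DPS15].

For (a) and (b), change coordinates so that $R=I$. In (a) we have $\Phi_M(I)\succeq I/2$, so $M$ has rank $d$. Write $R_M=e^{H/2}$ with $H$ symmetric. For $s\ge0$, comparing the factors $|e^{sH/2}v|^{p-2}$ and $|v|^{p-2}$ gives
$$e^{-s|\alpha|\|H\|_2}\Phi_M(I)\preceq e^{-sH/2}\Phi_M(e^{sH/2})e^{-sH/2}\preceq e^{s|\alpha|\|H\|_2}\Phi_M(I).\tag{7}$$
At $s=1$, the middle term equals $e^{-H}$.

(a) Suppose that $p<4$ and $\|\Delta\|_2\le\epsilon$. Then (7) gives $\|H\|_2\le|\alpha|\|H\|_2+2\epsilon$. Since $|\alpha|<1$, we get $\|H\|_2=O(\epsilon)$.

Suppose instead that $\|\Delta\|_F\le\epsilon$. Let $v_i=e^{sH/2}m_i$, where the $m_i$ are the rows of $M$, and put
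$$f(s)=\operatorname{tr}\big(H(\Phi_M(e^{sH/2})-I)\big).$$
Then $f(0)=\operatorname{tr}(H\Delta)$ and $f(1)=0$. Since $\alpha\ge-1/2$, the Cauchy–Schwarz inequality gives
$$f'(s)=\sum_i\Big(|v_i|^{p-2}|Hv_i|^2+\alpha|v_i|^{p-4}(v_i^\top Hv_i)^2\Big)\ge\frac12\operatorname{tr}\big(H^2\Phi_M(e^{sH/2})\big).$$
Let $h=\|H\|_F$ and $\kappa=1+|\alpha|$. By (7), $\Phi_M(e^{sH/2})\succeq\frac12e^{-\kappa sh}I$. Integrating over $[0,1]$,
$$h\epsilon\ge-f(0)\ge\frac{h(1-e^{-\kappa h})}{4\kappa}.$$
For $\epsilon\le1/(8\kappa)$, this implies $h\le8\epsilon$.

(b) The hypothesis gives $\|H\|_2\le2\epsilon/p$. Apply (7) at $s=1$, and use $2(1+|\alpha|)/p\le3$.

(c) A row outside the row space of $M$ has weight $1$. So assume that $y$ lies in the row space, and work inside that space. Write $w=w_{\rm last}(M\circ y)$ and $\nu=\nu_M(y)$.

If $\nu\le c$, apply (a) to $M\circ y$ with $R=R_M$. Here $\|\Delta\|_F=\nu$, so $w=e^{\pm O(\nu)}\nu$, which also proves the limit. If $w\le c$, apply (a) to $M$ with $R=R_{M\circ y}$ to get $\nu=\Theta(w)$. Otherwise both $w$ and $\min\{1,\nu\}$ lie in $[c,1]$.

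(d) Write $I-\Phi_M(R)=\sum_j\theta_jv_jv_j^\top$, with orthonormal $v_j$ and $\theta_j\in[0,1]$. Let $B$ have the rows $\theta_j^{1/p}R^{-1}v_j$. ∎
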